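# Rates of Convergence Under Metric Loss: When Is Arbitrary Sampling as Easy as I.I.D. Sampling?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal convergence exponents are found for nonparametric estimation under metric loss, with labels in any separable infinite-dimensional Banach space and in the worst case over equivalent norms. Suppose that the Bayes estimator is $\alpha$-Hölder on a bounded region of $\mathbb R^r$. Under independent and identically distributed (i.i.d.) sampling, a rate exists if and only if the label space is B-convex. The exponent is then $\min(\alpha/r,1/q)$, where $q$ is the cotype index. Under arbitrary sampling, a rate exists if and only if the label space is superreflexive. The exponent is then $\min(\alpha/r,1/p)$, where $p$ is the index of uniform convexity. Whenever no rate exists, no estimator can guarantee less than twice the Bayes risk, which the nearest neighbor rule already achieves. In particular, there is a label space with the usual rates under i.i.d. sampling for which the nearest neighbor rule cannot be improved under arbitrary sampling. The main tool is an elementary deterministic inequality for averages of empirical minimizers over half-samples. It also determines the minimax risk of stochastic convex optimization, within a universal factor, in every geometry.**

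***Index Terms*—Nearest neighbor, metric loss, arbitrary sampling, rates of convergence, covering numbers, bagging, stochastic convex optimization, cotype, superreflexivity.**

## I. Introduction

We consider the estimation of a label $Y_n$ from a sample $X_n$ and the earlier pairs $(X_i,Y_i)$, $i<n$. The labels are drawn independently from an unknown conditional distribution, while the samples may be i.i.d. or completely arbitrary. For labels in a Hilbert space and squared-error loss, Kulkarni and Posner [1] showed that the i.i.d. rates of nearest neighbor (NN) rules hold, in time average, for every sample sequence. For metric loss they noted that their argument gives only Cover's bound [2] of twice the Bayes risk, and no rate of convergence.

This leaves two questions. When can the Bayes risk be approached at a guaranteed rate under metric loss? And is it a general principle that arbitrary sampling costs nothing? We answer both for labels in Banach spaces. The results for a bounded region of $\mathbb R^r$ are as follows.

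| Sampling | A rate exists for every equivalent norm iff the label space is | Optimal exponent | Otherwise, for some equivalent norm |
|---|---|---|---|
| i.i.d. | B-convex | $\min(\alpha/r,1/q)$ | Cover's factor 2 is optimal |
| arbitrary | superreflexive | $\min(\alpha/r,1/p)$ | Cover's factor 2 is optimal |

The rows agree for Hilbert spaces and for the reflexive Lebesgue and Schatten spaces. They do not agree in general.

Consistency under metric loss is known in great generality [3]–[5]. Rates have been obtained under curvature, entropy, or growth conditions on the label space (e.g., [6]). The closest general results concern stochastic convex optimization, where empirical minimization can fail even in Hilbert space [7], [8]. Dimension-free bounds for general norms have been derived from uniform convexity. That property characterizes the problem with adversarial losses [9], [10], and the resulting i.i.d. bounds are essentially sharp in spaces with unconditional martingale differences [11]. Carmon, Livni, and Yehudayoff [12] bounded the sample complexity by that of linear losses plus a term proportional to the dimension. We show that a different estimator needs neither uniform convexity nor a dimension term. To our knowledge this is new.

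That estimator is a form of Breiman's bagging [13]. The link between stability and risk is developed in [7], and the fact that bagging stabilizes an arbitrary procedure is due to Soloff, Barber, and Willett [14]. What we add is that bagging preserves the empirical optimality of convex losses, and that its stability costs only the Rademacher average of the *linear* class.

Section II sets up the problem and lists the Banach space theory that we use. Section III proves the bagging inequality and the upper bound for i.i.d. sampling. Section IV gives the upper bound for arbitrary sampling, which combines known methods [9], [15]. In Section V we realize shattered trees by metric losses and obtain the matching lower bounds. Section VI shows that if the whole conditional risk function is smooth, a bagged $k_n$-NN rule makes arbitrary sampling free again.

## II. Problem Formulation and Preliminaries

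### A. Metric Losses and Risks

The samples lie in a totally bounded metric space $(A,\rho)$. The labels lie in a real, separable, infinite-dimensional Banach space $(\mathcal Y,\|\cdot\|)$. A *metric loss* is a function $\ell(y-a)$, where $\ell$ is a norm equivalent to $\|\cdot\|$. For a conditional distribution $F(y\mid x)$, write
$$L(a\mid x)=E[\ell(Y-a)\mid X=x],\qquad L^*(x)=\inf_a L(a\mid x).$$
Fix $0<\alpha\le1$. As in [1], we require smoothness of the Bayes estimator and of the conditional Bayes risk.

*Assumption 1:* $L(0\mid x)\le1$ for all $x$. There is a map $Y^*:A\to\mathcal Y$ with $L(Y^*(x)\mid x)=L^*(x)$ such that
$$\ell(Y^*(x)-Y^*(x'))\le\rho(x,x')^\alpha,\qquad |L^*(x)-L^*(x')|\le\rho(x,x')^\alpha .$$

The triangle inequality then gives $\ell(Y^*(x))\le2$.

*Assumption 2:* Given $X_1,\dots,X_n$, the labels are independent and $Y_i$ has law $F(\cdot\mid X_i)$.

Assumption 2 is in force throughout. An estimate $\hat Y_i$ is a measurable function of $X_1,\dots,X_i$ and $Y_1,\dots,Y_{i-1}$. It may depend on $n,A,\alpha,\ell$, but not on $F$ or on the sampling law. The time-averaged risk and Bayes risk are
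$$\bar R_n=\frac1n\sum_{i=1}^nE[\ell(Y_i-\hat Y_i)\mid X_1,\dots,X_n],\qquad \bar R_n^*=\frac1n\sum_{i=1}^nL^*(X_i).$$
Taking infima over estimators and letting $F$ range over Assumption 1, define
$$V_n^{\rm iid}=\inf\,\sup_{F,\,\mu}E(\bar R_n-\bar R_n^*),\qquad V_n^{\rm arb}=\inf\sup_{F,\,x_1,\dots,x_n}(\bar R_n-\bar R_n^*).$$
In the first quantity the samples are i.i.d. with law $\mu$. Clearly $V_n^{\rm iid}\le V_n^{\rm arb}\le1$.

### B. Nearest Neighbors and Covering Numbers

Let $d_i(k)$ be the distance from $X_i$ to its $k$th nearest predecessor. Let $(X_i',Y_i')$ be the nearest predecessor and its label. Inserting $Y^*(X_i)$ and $Y^*(X_i')$ gives
$$E[\ell(Y_i-Y_i')\mid X_1,\dots,X_n]\le2L^*(X_i)+2d_i(1)^\alpha. \tag{1}$$
By [1, Theorem 2], the time average of the last term tends to zero uniformly over all sequences. So the NN rule guarantees twice the Bayes risk in every label space.

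For $j\ge0$, let $Z_j\subset A$ be a smallest set such that every $x\in A$ has some $z\in Z_j$ with $\rho(x,z)^\alpha\le2^{-j}$. Put $N_j=|Z_j|$ and
$$\Psi_s(n)=\inf_{J\ge0}\Big\{2^{-J}+\sum_{j=0}^J2^{-j}(N_j/n)^{1/s}\Big\}.$$
For bounded $A\subset\mathbb R^r$ we have $N_j=O(2^{jr/\alpha})$. Taking $2^J$ of order $n^{\alpha/r}$ gives
$$\Psi_s(n)=O\big(n^{-\min(\alpha/r,\,1/s)}\big), \tag{2}$$
with an additional factor $\log n$ when $r=s\alpha$.

Fix $J$. Let $\pi_J(x)$ be the nearest neighbor of $x$ in $Z_J$, and let $\pi_{j-1}(x)$ be the nearest neighbor of $\pi_j(x)$ in $Z_{j-1}$. Ties are broken by index. For an array $w=(w_{j,z})_{j\le J,\,z\in Z_j}$ of vectors in $\mathcal Y$, set
$$u_w(x)=\sum_{j=0}^Jw_{j,\pi_j(x)} .$$
Let $W_J$ be the convex set of arrays with $\ell(w_{j,z})\le2^{1-j}$ for all $j,z$.

*Lemma 1:* Under Assumption 1 there is $w^*\in W_J$ with $L(u_{w^*}(x)\mid x)\le L^*(x)+2^{-J}$ for all $x$.

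*Proof:* Put $w^*_{0,z}=Y^*(z)$. For $j\ge1$ put $w^*_{j,z}=Y^*(z)-Y^*(z')$, where $z'$ is the nearest neighbor of $z$ in $Z_{j-1}$. The sum telescopes to $Y^*(\pi_J(x))$, which is within $2^{-J}$ of $Y^*(x)$. ∎

### C. Geometry of the Label Space

Below, $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. A general reference for this subsection is [16].

An infinite-dimensional Banach space $Z$ *contains copies of $\ell_s^k$* if for every $k$ it has vectors $y_1,\dots,y_k$ with
$$\tfrac12\|t\|_s\le\Big\|\sum_it_iy_i\Big\|\le\|t\|_s\qquad(t\in\mathbb R^k). \tag{3}$$
It is *B-convex* if it does not contain copies of $\ell_1^k$. It has *cotype* $s\ge2$ if $(\sum\|y_i\|^s)^{1/s}\le C\,E\|\sum\varepsilon_iy_i\|$ for all finite families. Its *cotype index* $q$ is the infimum of such $s$.

We call $Z$ *$s$-convexifiable* if it has an equivalent norm $|\cdot|$ such that, for some $c>0$ and all $y,y'$,
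$$\Big|\frac{y+y'}2\Big|^s+c\,|y-y'|^s\le\frac{|y|^s+|y'|^s}2. \tag{4}$$
Its *convexity index* $p$ is the infimum of such $s\ge2$. The space is *superreflexive* exactly when $p<\infty$ [17].

Superreflexive spaces are B-convex, and $q\le p$. These properties and indices are unchanged by an equivalent norm or by passage to a closed subspace of finite codimension. Define
$$\tau(m)=\sup E\Big\|\frac1m\sum_{i=1}^m\varepsilon_if_i\Big\|,$$
where the $f_i$ range over the unit ball of $Z^*$. Then $1/m\le\tau(m)\le1$. Define $\tilde\tau(m)$ in the same way, but allow $f_i$ to depend on $\varepsilon_1,\dots,\varepsilon_{i-1}$. We use four published results.

*Fact 1 ([18], [19]):* If $q<\infty$, then $Z$ contains copies of $\ell_q^k$. If $Z$ is B-convex, then $q<\infty$. If $Z$ is B-convex and has cotype $s$, then $Z^*$ has type $s/(s-1)$, and in particular $\tau(m)\le Cm^{-1/s}$.

*Fact 2 ([20]):* If $Z$ is not superreflexive, then for every $M$ the unit balls of $Z$ and $Z^*$ contain $y_1,\dots,y_M$ and $\varphi_1,\dots,\varphi_M$ with $\varphi_j(y_i)=\frac12 1\{j\le i\}$.

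*Fact 3 ([17], see also [10]):* If $s\ge2$ and $\tilde\tau(m)=O(m^{-1/s})$, then $p\le s$.

For the last fact, a *node* is a string $v$ of fewer than $k$ signs, and $v\sigma$ is $v$ followed by the sign $\sigma$. We say that $Z$ *shatters depth $k$ at margin $\gamma$* if there are functionals $f_v$ and vectors $u_\theta$, $\theta\in\{\pm1\}^k$, all of norm at most one, and numbers $c_v$, such that
$$\sigma\,(f_v(u_\theta)-c_v)\ge\gamma\quad\text{whenever $\theta$ begins with $v\sigma$.} \tag{5}$$

*Fact 4 ([21]):* Let $D(\delta)$ be the largest depth shattered at margin $\delta/2$. For $0<\beta\le1$,
$$\tilde\tau(m)\le4\beta+\frac{12}{\sqrt m}\int_\beta^1\sqrt{D(\delta)\log(2em/\delta)}\,d\delta .$$

## III. I.I.D. Sampling

We begin with general convex losses. Let $W$ be a bounded convex subset of a separable Banach space, and let $G$ be a bounded subset of the dual space. Call $h:W\to\mathbb R$ *$G$-convex* if for every $w\in W$ there is $g\in G$ such that $h(w')\ge h(w)+g(w'-w)$ for all $w'\in W$. Such a function is convex and Lipschitz. Put
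$$\mathcal R_m=\sup_{g_1,\dots,g_m\in G}E\sup_{w\in W}\frac1m\sum_{i=1}^m\varepsilon_ig_i(w).$$
Note that $\mathcal R_m$ involves only linear functions. The following inequality holds for every individual collection of losses.

*Lemma 2:* Let $h_1,\dots,h_{2m}$ be $G$-convex, and let $a\in W$ and $\xi\ge0$. For each $m$-element set $S\subset\{1,\dots,2m\}$, let $a_S\in W$ satisfy
$$\sum_{i\in S}h_i(a_S)\le\sum_{i\in S}h_i(a)+m\xi .$$
Let $a_i^-$ be the average of $a_S$ over the sets $S$ that do not contain $i$. Then
$$\frac1{2m}\sum_{i=1}^{2m}h_i(a_i^-)\le\frac1{2m}\sum_{i=1}^{2m}h_i(a)+\xi+2\mathcal R_m .$$

*Proof:* Let $S$ be uniformly distributed, and put $\chi_i=1$ if $i\notin S$ and $\chi_i=-1$ if $i\in S$. Let $a_i^+=E[a_S\mid i\in S]$. By Jensen's inequality,
$$\sum_ih_i(a_i^+)\le2E\sum_{i\in S}h_i(a_S)\le\sum_ih_i(a)+2m\xi .$$
Let $g_i\in G$ be a subgradient of $h_i$ at $a_i^-$. These functionals do not depend on $S$. Since $a_i^--a_i^+=2E[\chi_ia_S]$,
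$$\sum_i\big(h_i(a_i^-)-h_i(a_i^+)\big)\le\sum_ig_i(a_i^--a_i^+)=2E\sum_i\chi_ig_i(a_S)\le2E\sup_{w\in W}\sum_i\chi_ig_i(w).$$
We can generate $S$ by splitting the indices into random pairs $(i_j,i_j')$ and tossing one coin for each pair. Then $\sum_i\chi_ig_i=\sum_j\varepsilon_jg_{i_j}-\sum_j\varepsilon_jg_{i_j'}$, so the last expression is at most $4m\mathcal R_m$. Add the two bounds and divide by $2m$. ∎

Now let $h_i=h(\cdot,\zeta_i)$, where the $\zeta_i$ are i.i.d., each $h(\cdot,\zeta)$ is $G$-convex, and each $h(w,\zeta_1)$ is integrable. Put $H(w)=Eh_1(w)$. Let $a_S$ minimize $m^{-1}\sum_{i\in S}h_i$ over $W$ to within $\xi>0$, and let it be a measurable function of $(\zeta_i)_{i\in S}$ alone. For example, take the first suitable point of a countable dense subset. The *bagged minimizer* $\hat a$ is the average of all the $a_S$.

The next theorem says that convex losses are no harder than linear ones.

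*Theorem 1:* The bagged minimizer based on $2m$ observations satisfies
$$EH(\hat a)-\inf_WH\le2\mathcal R_m+\xi .$$
If $G=-G$, then every $W$-valued estimator based on $2m$ observations has worst-case excess risk at least $\mathcal R_m/16$.

*Proof:* The average of the $a_i^-$ is $\hat a$, and $a_i^-$ is independent of $\zeta_i$. Therefore
$$EH(\hat a)\le\frac1{2m}\sum_iEH(a_i^-)=\frac1{2m}\sum_iEh_i(a_i^-).$$
Lemma 2, applied with any fixed $a\in W$, gives the upper bound.

The lower bound is the usual one for linear losses (cf. [11]). The function $T(m)=m\mathcal R_m$ is nondecreasing and subadditive. Take $m$ functionals that attain $T(m)$ to within $\delta$, and list each of them 16 times as $g_1,\dots,g_{16m}$. Draw $\theta\in\{\pm1\}^{16m}$ uniformly. Let the loss be $-\theta_Ig_I$, with $I$ a uniform index.

Since $E|\varepsilon_1+\dots+\varepsilon_{16}|\ge3$, Jensen's inequality gives $E\inf_WH\le-3(T(m)-\delta)/(16m)$. For any estimate $\hat w$, the indices that were not observed contribute zero to $EH(\hat w)$. Hence $EH(\hat w)\ge-T(2m)/(16m)\ge-2T(m)/(16m)$. Let $\delta\to0$. ∎

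*Theorem 2:* If $\mathcal Y$ is B-convex and has cotype $s$, then for every metric loss
$$V_n^{\rm iid}\le C\,\Psi_s(n),$$
where $C$ depends only on $(\mathcal Y,\ell)$ and $s$.

*Proof:* We may take $\ell=\|\cdot\|$. Apply Theorem 1 to $W=W_J$ and $h_i(w)=\|Y_i-u_w(X_i)\|$. Here $G$ consists of the maps $w\mapsto f(u_w(x))$ with $x\in A$ and $\|f\|\le1$.

Fix $(x_i,f_i)$ for $i\le m$, and let $m_{j,z}$ count the indices with $\pi_j(x_i)=z$. By Fact 1 and concavity,
$$\begin{aligned}E\sup_{w\in W_J}\sum_i\varepsilon_if_i(u_w(x_i))&=\sum_j2^{1-j}\sum_{z\in Z_j}E\Big\|\sum_{i:\pi_j(x_i)=z}\varepsilon_if_i\Big\|\\&\le C\sum_j2^{-j}\sum_{z\in Z_j}m_{j,z}^{1-1/s}\le Cm\sum_j2^{-j}(N_j/m)^{1/s}.\end{aligned}$$
At time $t\ge3$, predict $u_{\hat a}(X_t)$, where $\hat a$ is the bagged minimizer with $m=\lfloor(t-1)/2\rfloor\ge t/4$ and $\xi=1/n$. By Theorem 1 and Lemma 1, its expected excess risk is at most
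$$2^{-J}+\frac1n+C\sum_{j\le J}2^{-j}(N_j/t)^{1/s}.$$
At times $t\le2$, predict $0$. Average over $t$, using $\sum_{t\le n}t^{-1/s}\le2n^{1-1/s}$, and optimize $J$. ∎

## IV. Arbitrary Sampling

The preceding proof needs the current loss to have the same law as the earlier ones. For arbitrary samples we use uniform convexity instead. The argument is the standard analysis of regularized minimization [9], [10], run at all scales at once in the spirit of [15].

*Theorem 3:* If $\mathcal Y$ is $s$-convexifiable, then for every metric loss
$$V_n^{\rm arb}\le C\,\Psi_s(n),$$
where $C$ depends only on $(\mathcal Y,\ell)$ and $s$.

*Proof:* Scale the norm in (4) so that $\ell\le|\cdot|\le\kappa\ell$. Put $h_t(w)=\ell(Y_t-u_w(x_t))$ and
$$H_t(w)=\sum_{i<t}h_i(w)+\sum_{j,z}\lambda_j|w_{j,z}|^s,\qquad\lambda_j=2^{j(s-1)}(n/N_j)^{(s-1)/s}.$$
By reflexivity and (4), $H_t$ has a unique minimizer $w^t$ among all arrays, and $w^t$ is continuous in the labels. Predict $\hat Y_t=u_{w^t}(x_t)$.

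Let $B_t=h_t(w^t)-h_t(w^{t+1})$, and let $\delta_j$ be the $|\cdot|$-norm of the $(j,\pi_j(x_t))$ entry of $w^{t+1}-w^t$. Compare $w^t$ with the midpoint of $w^t$ and $w^{t+1}$, and then use the minimality of $w^{t+1}$. This gives
$$2c\sum_j\lambda_j\delta_j^s\le H_t(w^{t+1})-H_t(w^t)\le B_t\le\sum_j\delta_j .$$
Writing $B_t=2B_t-B_t$, we obtain
$$B_t\le2\sum_j(\delta_j-c\lambda_j\delta_j^s)\le2\sum_j(c\lambda_j)^{-1/(s-1)}.$$
Also $h_t(w^{t+1})\le H_{t+1}(w^{t+1})-H_t(w^t)$ and $H_1(w^1)=0$. Summing over $t$, with $w^*$ from Lemma 1,
$$\sum_th_t(w^t)\le\sum_th_t(w^*)+\sum_j\lambda_jN_j(2^{1-j}\kappa)^s+2n\sum_j(c\lambda_j)^{-1/(s-1)} .$$
Each of the last two sums is at most $Cn\sum_j2^{-j}(N_j/n)^{1/s}$. Take expectations over the labels, apply Lemma 1, and optimize $J$. ∎

## V. Lower Bounds

Lower bounds for general convex losses do not apply directly to our problem. Our loss must be a single norm, the estimate is unconstrained, and the label distributions must have a smooth Bayes estimator. This section meets all three requirements.

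### A. Trees in the Label Space

*Definition 1:* A *tree of depth $k$ and margin $\gamma$* in $Z$ consists of a number $\eta\in[0,1]$, functionals $f_v$ of norm at most 6, and vectors $b_{v\sigma}$ and $u_\theta$ of norm at most 1. For all nodes $v,v'$ and all $\theta\in\{\pm1\}^k$ beginning with $v\sigma$, we require
$$|f_v(b_{v+}-b_{v-})|\ge2(\eta+\gamma),\qquad|f_v(b_{v\sigma}-u_\theta)|\le\eta,\qquad|f_{v'}(b_{v\sigma}-u_\theta)|\le1. \tag{6}$$
The tree is *static* if $f_v$ and $b_{v\sigma}$ depend on $v$ only through its length. In that case all nodes of length $t-1$ are regarded as a single node $t$.

*Lemma 3:* Let $Z$ be infinite-dimensional.

a) If $q<\infty$, then $Z$ has a static tree of every depth $k$ with margin $k^{-1/q}$.

b) If $Z$ is not B-convex, it has a static tree of every depth with margin 1.

c) If $2<s<p<\infty$, then $Z$ has trees of arbitrarily large depth $k$ with margin $k^{-1/s}$.

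d) If $Z$ is not superreflexive, it has a tree of every depth with margin 1.

*Proof:* In a), b), and d) we take $\eta=0$. Functionals defined on a subspace are extended by the Hahn–Banach theorem.

a) Take $y_1,\dots,y_k$ as in (3) with $s=q$. Let $f_t$ be their coordinate functionals, which have norm at most 2. With $\gamma=k^{-1/q}$, the vectors $u_\theta=\gamma\sum_t\theta_ty_t$ and $b_{t\sigma}=\gamma\sigma y_t$ satisfy (6).

b) Take $k+2^k$ vectors as in (3) with $s=1$, and name them $y_1,\dots,y_k$ and $u_\theta$. Define $f_t(y_i)=1\{i=t\}$ and $f_t(u_\theta)=\theta_t$. Then $\|f_t\|\le2$, and $b_{t\sigma}=\sigma y_t$ satisfies (6).

c) Suppose that for all large $k$, depth $k$ is not shattered at margin $4k^{-1/s}$. Then $D(\delta)=O(\delta^{-s})$. Fact 4 with $\beta=m^{-1/s}$ gives $\tilde\tau(m)=O(m^{-1/s}\sqrt{\log m})$. Fact 3 then gives $p\le s'$ for every $s'>s$, a contradiction.

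So (5) holds with margin $\gamma_0=4k^{-1/s}$ for arbitrarily large $k$. Dividing $f_v$ and $c_v$ by $\|f_v\|$, we may assume $\|f_v\|=1$. Then $|c_v|\le1$ and $\gamma_0\le1$. By reflexivity there is a unit vector $y_v$ with $f_v(y_v)=1$. Put
$$b_{v\sigma}=(c_v+\sigma(1+\gamma_0))\,y_v,$$
which has norm at most 3. If $\theta$ begins with $v\sigma$, then $\sigma(f_v(u_\theta)-c_v)\in[\gamma_0,2]$, so $|f_v(b_{v\sigma}-u_\theta)|\le1$. Dividing all vectors by 4 gives (6) with $\eta=1/4$ and $\gamma=\gamma_0/4$.

d) Apply Fact 2 with $M=2^k$. Index the vectors $y_i$ as $u_\theta$, in lexicographic order with $-$ before $+$. Put $f_v=4\varphi_j-2\varphi_1$, where $j$ is the position of the first string that begins with $v+$. Thus $f_v$ equals $-1$ before position $j$ and $+1$ from position $j$ on.

Let $b_{v\sigma}$ be the midpoint of the first and last vectors in the block of strings beginning with $v\sigma$. Then $f_v(b_{v\sigma})=\sigma$, which gives the first two conditions in (6). Any $f_{v'}$ is either constant on this block or takes opposite values at its two ends. In the second case it vanishes at $b_{v\sigma}$. This gives the third condition. ∎

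### B. From Trees to Metric Losses

*Lemma 4:* Suppose that for each $m=1,2,\dots$ we specify a kind of tree that occurs in every closed subspace of finite codimension in $\mathcal Y$. Then there are trees of these kinds and a single metric loss $\ell\le28\|\cdot\|$ with the following property. For each tree, there are unit vectors $e_v$, one for each node, such that the labels
$$Y=b_{v\sigma}+\varepsilon e_v \tag{7}$$
have risk functions $L_{v\sigma}(a)=E\ell(Y-a)$ satisfying
$$L_{v\sigma}(u_\theta)=1=\min_aL_{v\sigma}(a)\quad\text{whenever $\theta$ begins with $v\sigma$}, \tag{8}$$
$$\tfrac12\big(L_{v+}(a)+L_{v-}(a)\big)\ge1+\gamma\quad\text{for every }a\in\mathcal Y. \tag{9}$$

*Proof:* We choose finite-dimensional subspaces $E_1,E_2,\dots$ by Mazur's classical method. After choosing $E_j$, fix finitely many unit functionals whose maximum modulus at $y$ is at least $\|y\|/2$ on $E_1+\dots+E_j$. Require all later subspaces to lie in their kernels.

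Any finite sum $y=\sum y_j$ with $y_j\in E_j$ then has $\|y_1+\dots+y_j\|\le2\|y\|$, and hence $\|y_j\|\le4\|y\|$. Consequently, a functional on $E_j$ has an extension to $\mathcal Y$, of at most four times its norm, that vanishes on every other $E_i$.

For each $m$ in turn, pick a tree of the $m$th kind in the subspace currently allowed. Let the next $E_j$ be the span of its vectors. Then, for each of its nodes $v$, let the next $E_j$ be the line through a unit vector $e_v$, and define $e_v^*(e_v)=1$. When all choices have been made, restrict each $f_v$ to the span of its tree, and extend $f_v$ and $e_v^*$ as above. Put
$$\ell(y)=\max\Big\{\frac{\|y\|}3,\ \ \sup_v|e_v^*(y)|,\ \ \sup_v\big[(1-\eta)|e_v^*(y)|+|f_v(y)|\big]\Big\}.$$
The suprema run over the nodes of all the trees, each tree with its own $\eta$. This is a norm, and $\|y\|/3\le\ell(y)\le28\|y\|$.

For $Y$ as in (7) and any $a$, we have $E|e_v^*(Y-a)|=E|\varepsilon-e_v^*(a)|\ge1$. Therefore
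$$L_{v\sigma}(a)\ge\max\{1,\ 1-\eta+|f_v(b_{v\sigma}-a)|\}.$$
Averaging over $\sigma$ and using the first condition in (6) proves (9).

Now let $\theta$ begin with $v\sigma$, and put $y=Y-u_\theta$. Then $\|y\|\le3$. The terms of $\ell(y)$ belonging to $v$ are at most 1 by the second condition in (6). Those belonging to other nodes of the same tree are at most 1 by the third condition. All remaining terms vanish. This proves (8). ∎

### C. Optimal Exponents and the Factor of Two

*Theorem 4:* In each of the following cases there is a metric loss, not depending on $n$, with the stated property. In c) and d), $A$ is assumed infinite.

a) If $q<\infty$, then $V_n^{\rm iid}\ge(2n)^{-1/q}/112$ for all $n$.

b) Let $\mathcal Y$ not be B-convex. For every $n$, $\delta>0$, sampling law, and estimator, there is an $F$ that does not depend on $x$, satisfies Assumption 1, and has $\bar R_n^*=1/56$ and $E\bar R_n\ge(2-\delta)\bar R_n^*$.

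c) If $p<\infty$, then for every $0<s<p$ we have $V_n^{\rm arb}\ge n^{-1/s}/56$ for infinitely many $n$.

d) Let $\mathcal Y$ not be superreflexive. For all distinct $x_1,\dots,x_n$ and every estimator, there is an $F$ satisfying Assumption 1, with constant $Y^*$ and $L^*=1/56$, such that $\bar R_n\ge2\bar R_n^*$.

*Proof:* In each case apply Lemma 4 to trees from the corresponding part of Lemma 3. In a), b), and d), use one tree of each depth. In c), if $p=2$ then $q=2$ and the claim follows from a). If $p>2$, take $s_m\uparrow p$ and trees of depth $k_m\ge m$ with margin $k_m^{-1/s_m}$.

The labels (7) satisfy $\ell(Y)\le56$. We compute with these labels and divide them by 56 at the end. Draw $\theta$ uniformly from $\{\pm1\}^k$.

For a static tree, let $Y=b_{I\theta_I}+\varepsilon e_I$ at every $x$, with $I$ uniform on $\{1,\dots,k\}$. By (8), $u_\theta$ is a Bayes estimator and the Bayes risk is 1. At each time up to $n$, the current index $I$ is new with probability at least $1-n/k$. In that case $\theta_I$ is independent of the estimate. By (8) and (9), the risk averaged over $\theta$ is at least
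$$1+\gamma(1-n/k). \tag{10}$$
Taking $k=2n$ proves a), and taking $k$ large proves b).

For c) and d), take $n=k$ and distinct points $x_1,\dots,x_k$. At $x_t$ use the label (7) with $v=(\theta_1,\dots,\theta_{t-1})$ and $\sigma=\theta_t$. At all other points use the same law as at $x_1$. By (8), we may take $Y^*\equiv u_\theta$, and $L^*\equiv1$. The labels before time $t$ are independent of $\theta_t$. By (9), the risk at each time, averaged over $\theta$, is at least $1+\gamma$. ∎

*Corollary 1:* Let $A\subset\mathbb R^r$ be bounded with nonempty interior. Call $\liminf_n(-\log V_n)/\log n$ the exponent of a sequence $V_n$. The smallest exponent over all metric losses is

1. $\min(\alpha/r,1/q)$ for $V_n^{\rm iid}$ if $\mathcal Y$ is B-convex, and
2. $\min(\alpha/r,1/p)$ for $V_n^{\rm arb}$ if $\mathcal Y$ is superreflexive.

If the respective hypothesis fails, there is a metric loss for which the minimax excess risk does not tend to zero and no estimator improves on the factor 2 in (1).

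*Proof:* In view of (2) and Theorems 2–4, it remains to show that $V_n^{\rm iid}\ge cn^{-\alpha/r}$. Suppose that $x_1,\dots,x_N$ satisfy $\rho(x_i,x_j)^\alpha\ge2\gamma$ for $i\ne j$. For signs $\theta_j$, put
$$\beta_\theta(x)=\sum_j\theta_j\big(\gamma-\rho(x,x_j)^\alpha\big)_+. \tag{11}$$
Since $\rho^\alpha$ is a metric, $|\beta_\theta(x)-\beta_\theta(x')|\le\rho(x,x')^\alpha$.

Take $N=2n$ and $\gamma\le1$ of order $n^{-\alpha/r}$. Sample uniformly from these points, and let $Y=\beta_\theta(X)y_0$ with $\ell(y_0)=1$ and $\theta$ uniform. The Bayes risk is zero. At each time the sample is new with probability at least $1/2$, so the average risk is at least $\gamma/2$. ∎

*Corollary 2:* Let $A=[0,1]$ and $\alpha=1$. There are a separable Banach space and a metric loss for which $V_n^{\rm iid}=O(n^{-1/2})$, while under arbitrary sampling no estimator can guarantee less than twice the Bayes risk at any $n$.

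*Proof:* James [22] constructed a nonreflexive space of type 2. Its dual is nonreflexive, is B-convex, and has cotype 2. Let $\mathcal Y$ be a separable nonreflexive closed subspace of the dual, and apply Theorems 2 and 4 d). ∎

Stationarity does not remove this obstruction. Let the samples cycle through $x_1,\dots,x_k$ from a uniform starting point. This process is stationary and ergodic. It passes from $x_k$ to $x_1$ within the first $n$ samples with probability less than $n/k$, so the construction for d) again gives (10).

For some spaces the usual norm is already extremal. In $C[0,1]$, take $Y=\theta_Iy_I$, where $y_1,\dots,y_k$ are unit vectors with disjoint supports. The point $\frac12\sum_t\theta_ty_t$ has risk $1/2$, while every estimator has average risk at least $1-n/k$.

In general, however, the change of norm in Theorem 4 b) is needed. Consider $\ell_1$, which is not B-convex, and the coordinatewise median of an odd number $k\ge3$ of i.i.d. labels. Fix a coordinate and a threshold whose smaller tail probability is $\pi$. It contributes $\pi$ to the Bayes risk and at most $(1-2\pi)(4\pi(1-\pi))^{k/2}\le4\pi/\sqrt{k-2}$ to the excess risk. Integrating over thresholds and summing over coordinates gives a risk ratio of $1+O(k^{-1/2})$.

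## VI. Bagged $k_n$-NN Estimation

The label distributions in Theorem 4 d) share a Bayes estimator but otherwise change abruptly with $x$. We now replace Assumption 1 by smoothness of the whole risk function.

*Assumption 3:* $L(0\mid x)\le1$ and $|L(a\mid x)-L(a\mid x')|\le\rho(x,x')^\alpha$ for all $a,x,x'$.

The second condition holds if $F(\cdot\mid x)$ is $\alpha$-Hölder, with constant one, in the Wasserstein distance induced by $\ell$.

Let $k=2m<i$, and let $Y^{[1]},\dots,Y^{[k]}$ be the labels of the $k$ nearest predecessors of $X_i$. For each $m$-element set $S$, choose $a_S$ to minimize $\sum_{j\in S}\ell(Y^{[j]}-a)$ within a factor $1+1/m$. The choice is to be a measurable function of these $m$ labels alone. The *bagged $k$-NN estimate* is the average of the $a_S$. Below, $\tau$ is computed in the norm $\ell$.

*Theorem 5:* Under Assumption 3, for every sample sequence,
$$E[\ell(Y_i-\hat Y_i)\mid X_1,\dots,X_n]\le\big(1+14\,\tau(k/2)\big)L^*(X_i)+16\,d_i(k)^\alpha .$$

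*Proof:* Condition on the samples and fix $a\in\mathcal Y$. Put $h_j=\ell(Y^{[j]}-\cdot)$ and $\bar h=k^{-1}\sum_jh_j(a)$. By the triangle inequality,
$$m\,\ell(a_S-a)\le\sum_{j\in S}\big(h_j(a_S)+h_j(a)\big)\le6m\bar h .$$
Apply Lemma 2 with $W$ the ball of radius $6\bar h$ about $a$, with $G$ the dual unit ball, and with $\xi=2\bar h/m$. Since $\mathcal R_m=6\bar h\,\tau(m)$ and $1/m\le\tau(m)$,
$$\frac1k\sum_jh_j(a_j^-)\le(1+14\tau(m))\,\bar h .$$
Let $\Delta=d_i(k)^\alpha$. The point $a_j^-$ is independent of $Y^{[j]}$, so Assumption 3 gives $EL(a_j^-\mid X_i)\le Eh_j(a_j^-)+\Delta$. It also gives $E\bar h\le L(a\mid X_i)+\Delta$. Since $\hat Y_i$ is the average of the $a_j^-$, convexity yields
$$EL(\hat Y_i\mid X_i)\le(1+14\tau(m))\big(L(a\mid X_i)+\Delta\big)+\Delta .$$
Minimize over $a$ and use $\tau(m)\le1$. ∎

*Corollary 3:* Let $A\subset\mathbb R^r$ be bounded with nonempty interior, and let $\alpha<r$. Let $\mathcal Y$ be B-convex with cotype $s$. Under Assumption 3 there is a bagged $k_n$-NN rule with
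$$\bar R_n-\bar R_n^*=O\big(n^{-\alpha/(r+s\alpha)}\big)$$
uniformly over all sample sequences. For some metric loss, every estimator has worst-case excess risk at least $cn^{-\alpha/(r+q\alpha)}$ under Assumption 3, even with i.i.d. sampling.

*Proof:* Use one even $k$ up to time $n$, and predict $0$ for $i\le k$. By [1, Lemma 7], $\sum_{i=k+1}^nd_i(k)^\alpha=O(n(k/n)^{\alpha/r})$. Theorem 5 and Fact 1 bound the excess risk by $O(k^{-1/s}+(k/n)^{\alpha/r})$. Take $k$ of order $n^{s\alpha/(r+s\alpha)}$.

For the lower bound, use the loss of Theorem 4 a) and its tree of depth $k$, with $\gamma=k^{-1/q}$ and the vectors $y_t$ of Lemma 3 a). Sample uniformly from $N\ge c\gamma^{-r/\alpha}$ points separated as in (11). Draw independent uniform $\theta^1,\dots,\theta^k\in\{\pm1\}^N$, and let
$$Y=\big(\beta_{\theta^I}(X)\,y_I+\varepsilon e_I\big)/56,$$
with $I$ uniform on $\{1,\dots,k\}$. Coupling two points through the same $(I,\varepsilon)$ verifies Assumption 3.

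Choose $k$ of order $n^{q\alpha/(r+q\alpha)}$ so that $Nk\ge2n$. At each time the pair $(X,I)$ is then new with probability at least $1/2$. By (8) and (9), the average excess risk is at least $\gamma/112$. ∎

## VII. Conclusion

Under metric loss, the price of arbitrary sampling is set by the geometry of the label space. When the Bayes estimator is smooth, i.i.d. rates are governed by independent sums in the dual space, and arbitrary-sampling rates are governed by martingales. In each case, either all equivalent norms admit a polynomial rate on bounded subsets of $\mathbb R^r$, or some equivalent norm makes the nearest neighbor factor of two optimal. When the whole risk function is smooth, a bagged $k_n$-NN rule attains the optimal i.i.d. exponent on every sequence.

Our exponents are worst cases over equivalent norms, and a particular norm may admit faster rates. We have not studied the computational cost of the estimators.
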